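# A SHORT PROOF OF THE CENTRAL LIMIT THEOREM FOR THE SQUARE ERROR OF BOX SPLINE DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Dziedziul's central limit theorem for the integrated square error of box spline density estimators. One argument covers all three bandwidth regimes, assuming that $h\to0$, $nh^d\to\infty$, and that the density is bounded and has bounded continuous second derivatives.

*Mathematics Subject Classification*: 62G07, 60F05, 41A15.
*Key words and phrases*: integrated square error, box spline, Stein's method.

## 1. Introduction

Hall [7] showed that the integrated square error of a kernel density estimator is asymptotically normal. Dziedziul [4, Theorem 2.1] extended this to box spline estimators, whose kernels are not of convolution type.

The proof in [4], the only one known to us, treats the linear and quadratic parts of the error separately. The linear part rests on a saturation-type limit for the bias [4, Lemma 3.2], whose proof is deferred to another paper. The quadratic part rests on Hall's theorem for degenerate $U$-statistics, and thus on the martingale central limit theorem. Checking Hall's conditions requires lattice sums with eight indices. For combining the two parts, the reader is referred to [7].

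Two observations make these steps unnecessary.

(i) The bias matters only through its inner products with the shifted box splines. Each of these is a difference of two averages of the density, taken over distributions with the same mean. Taylor's formula then gives the required limit.

(ii) The error is the squared norm of a shifted sum of independent vectors in $L^2(\mathbb R^d)$. Before scaling, these vectors have norm at most $2h^{-d/2}$, and their covariance operator has norm at most $\|f\|_\infty$. These two bounds replace the higher lattice sums. Deleting one observation then gives an approximate differential equation for the characteristic function of the linear and quadratic parts together.

The only limit theorem of probability that we quote is Lévy's continuity theorem. The properties of box splines that we need are derived from their definition.

The tools have a history. The differential equation is Tikhomirov's form [11] of Stein's method [10], and deleting a variable from a quadratic form is one of the couplings described by Chen and Röllin [3]. Smallness of the operator norm relative to the Hilbert–Schmidt norm is used by Bai and Saranadasa [1]. It is also used by Robins, Li, Tchetgen Tchetgen and van der Vaart [9], who condition on a binning of the sample and work in a regime corresponding to $nh^d\to0$. The results closest to our Lemma 4.2 are those of Peng and Schick [8], obtained with martingales, and the invariance principle of Xu, Zhang and Wu [12]. The merit of that lemma is only that its proof is short and its hypotheses are easy to check here. Lemma 3.1 is the classical Strang–Fix argument (see [2]), and the averaging in Lemma 4.1 is the idea behind Fejér's lemma on periodic functions. The mean of the error, which we do not need to evaluate, is studied in [4]–[6].

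Section 2 states the theorem. Section 3 carries out (i). Section 4 computes the variance, carries out (ii) and completes the proof.

## 2. Central theorem

We keep the notation of [4]. A finite family $V$ of vectors in $\mathbb Z^d\setminus\{0\}$ is *admissible* if it spans $\mathbb R^d$. Repetitions are allowed, and unions are taken with multiplicity. The condition $\varrho_V\ge1$ means that $V$ still spans after any one member is removed. The condition $\varrho_V\ge0$ is just admissibility.

The *box spline* $B(\cdot\mid V)$ is the density of $\sum_{v\in V}t_vv$, where the $t_v$ are independent and uniform on $[0,1]$. This random vector is bounded, and its mean and covariance matrix are

$$c_V=\frac12\sum_{v\in V}v\qquad\text{and}\qquad\frac1{12}\sum_{v\in V}vv^T.\tag{1}$$

Fix admissible families $V_1,V_2$ and put

$$Y=V_1\cup(-V_2),\quad U_j=V_j\cup(-V_j),\quad B_1=B(\cdot\mid V_1),\quad B_2=B(\cdot-c_Y\mid V_2).$$

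Greek summation indices run over $\mathbb Z^d$, and integrals are over $\mathbb R^d$ unless indicated otherwise. Since $B(\cdot\mid U_j)$ is the density of the difference of two independent vectors with density $B_j$, we have

$$a_j(\delta):=B(\delta\mid U_j)=\int B_j(x)B_j(x+\delta)\,dx.\tag{2}$$

For independent observations $X_1,\dots,X_n$ with density $f$, the estimator is

$$f_{h,n}(x)=\frac1n\sum_{j=1}^nQ_h(X_j,x),\qquad Q_h(y,x)=h^{-d}\sum_\alpha B_2(y/h-\alpha)B_1(x/h-\alpha).$$

Write $D_v=v\cdot\nabla$ and define

$$Kf=\frac1{24}\sum_{v\in Y}D_v^2f,\qquad \sigma_1^2=\int(Kf)^2f-\Big(\int (Kf)f\Big)^2,$$

$$\sigma_3^2=\sum_{\delta_1,\delta_2,\delta_3}a_1(\delta_1)\,a_1(\delta_2)\,a_2(\delta_3)\,a_2(\delta_2-\delta_1+\delta_3)\int f^2 .$$

The normalization is

$$d(n)=\begin{cases}n^{1/2}h^{-2}&\text{if }nh^{d+4}\to\infty,\\ nh^{d/2}&\text{if }nh^{d+4}\to0,\\ n^{(d+8)/(2d+8)}&\text{if }nh^{d+4}\to\lambda\in(0,\infty).\end{cases}$$

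**THEOREM 2.1.** *Let $V_1,V_2$ be admissible with $\varrho_{V_1}\ge1$. Let $f\in C^2(\mathbb R^d)$ be a bounded density with bounded second derivatives. If $h=h_n\to0^+$ and $nh^d\to\infty$, then*

$$d(n)\Big[\int(f_{h,n}-f)^2-E\int(f_{h,n}-f)^2\Big]\to
\begin{cases}2\sigma_1Z&\text{if }nh^{d+4}\to\infty,\\ \sqrt2\,\sigma_3Z&\text{if }nh^{d+4}\to0,\\ \big(4\sigma_1^2\lambda^{4/(d+4)}+2\sigma_3^2\lambda^{-d/(d+4)}\big)^{1/2}Z&\text{if }nh^{d+4}\to\lambda\end{cases}$$

*in distribution, where $Z$ is standard normal.*

REMARKS. 1. The hypothesis in [4] is $f\in W_2^2\cap W_\infty^2$, where $W_\infty^2$ is the closure of the smooth compactly supported functions in the uniform $C^2$ norm. Every density in $W_\infty^2$ satisfies our hypothesis. So Theorem 2.1 contains the theorem of [4], and membership in $W_2^2$ is not needed.

2. The assumption $\varrho_{V_1}\ge1$ serves only to evaluate the covariance matrix in (6) below. Without it, the same proof gives the theorem with $K$ replaced by

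$$\frac12\sum_\delta a_1(\delta)D_\delta^2+\frac1{24}\sum_{v\in V_2}D_v^2-\frac1{24}\sum_{v\in V_1}D_v^2 .$$

This covers the histogram, for which $V_1=V_2$ is the standard basis and the operator is zero.

## 3. Box-spline operators

**LEMMA 3.1.** *If $V$ is admissible, then for almost every $x$,*

$$\sum_\alpha B(x+\alpha\mid V)=1.\tag{3}$$

*If $\varrho_V\ge1$, then also, for almost every $x$,*

$$\sum_\alpha(x+\alpha-c_V)B(x+\alpha\mid V)=0.\tag{4}$$

*Proof.* Let

$$\chi(\omega)=\int e^{2\pi i\omega\cdot x}B(x\mid V)\,dx=\prod_{v\in V}\int_0^1e^{2\pi it\,\omega\cdot v}\,dt .$$

The two sums are $\mathbb Z^d$-periodic, with Fourier coefficients $\chi(m)$ and $(2\pi i)^{-1}\nabla\chi(m)-c_V\chi(m)$, $m\in\mathbb Z^d$. At $m=0$ these equal $1$ and $0$. At $m\ne0$, every $v$ with $m\cdot v\neq0$ contributes a vanishing factor to $\chi$. There is such a $v$ because $V$ spans, so $\chi(m)=0$. If $\varrho_V\ge1$ there are at least two, so $\nabla\chi(m)=0$ as well. ∎

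We may assume that $B_1$ and $B_2$ satisfy (3) everywhere, by redefining each as the indicator of $[0,1)^d$ on its periodic exceptional set. With probability one this leaves $f_{h,n}$ unchanged as an element of $L^2(\mathbb R^d)$. Then

$$0\le Q_h\le h^{-d},\qquad\int Q_h(y,x)\,dx=\int Q_h(y,x)\,dy=1.\tag{5}$$

Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of the real space $L^2(\mathbb R^d)$. Put

$$q_y=Q_h(y,\cdot),\qquad Q_hf=\int q_y\,f(y)\,dy=Ef_{h,n}.$$

By (5), both $q_y$ and $Q_hf$ are probability densities bounded by $h^{-d}$, and $Q_hf\le\|f\|_\infty$.

**LEMMA 3.2.** *Under the assumptions of Theorem 2.1, the functions*

$$g_h(y)=h^{-2}\langle q_y,Q_hf-f\rangle$$

*are bounded uniformly in $h$ and $y$, and $g_h\to Kf$ pointwise as $h\to0$.*

*Proof.* By (2) and (3), $a_1$ is a symmetric, finitely supported probability distribution on $\mathbb Z^d$. Take independent random vectors $N,S_1,S_2$, where $N$ has distribution $a_1$ and $S_j$ has density $B_j$. Since $c_Y=c_{V_1}-c_{V_2}$, the vectors $N+S_2$ and $S_1$ have the same mean $c=c_{V_1}$. Moreover,

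$$\operatorname{Cov}N=\sum_\delta\int\delta\delta^TB_1(x)B_1(x+\delta)\,dx=2\operatorname{Cov}S_1.\tag{6}$$

To see this, insert $\delta=(x+\delta-c)-(x-c)$. The mixed terms vanish by (4), and each of the two square terms gives $\operatorname{Cov}S_1$ by (3). Hence, by (1),

$$\operatorname{Cov}(N+S_2)-\operatorname{Cov}S_1=\frac1{12}\sum_{v\in Y}vv^T.\tag{7}$$

The definition of $Q_h$ gives, for $g\in L^2(\mathbb R^d)$,

$$\langle q_y,g\rangle=\sum_\alpha B_2(y/h-\alpha)\,Eg(h\alpha+hS_1),\qquad Q_hf(x)=\sum_\beta B_1(x/h-\beta)\,Ef(h\beta+hS_2).$$

Since $EB_1(S_1+\alpha-\beta)=P(N=\beta-\alpha)$, we obtain

$$g_h(y)=\sum_\alpha B_2(y/h-\alpha)\,\frac{Ef\big(h\alpha+h(N+S_2)\big)-Ef(h\alpha+hS_1)}{h^2}.\tag{8}$$

In every term with nonzero weight, both arguments of $f$ lie within $Mh$ of $y$, where $M$ depends only on $V_1,V_2$. Expand $f$ to second order at $y$. The two arguments have equal means, so the terms of order zero and one cancel, and their second moment matrices differ by $h^2$ times (7). Thus the quotient in (8) equals $Kf(y)$, with an error at most a constant times the oscillation of the Hessian of $f$ on the ball of radius $Mh$ about $y$. This error is uniformly bounded and tends to zero. The weights in (8) are nonnegative and sum to one, so the lemma follows. ∎

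## 4. Proofs

Two more lemmas are needed. The first identifies $\sigma_3^2$. Put $\xi_j=q_{X_j}-Q_hf$.

**LEMMA 4.1.** *If the density $f$ is bounded, then $h^dE\langle\xi_1,\xi_2\rangle^2\to\sigma_3^2$ as $h\to0$.*

*Proof.* The inner product of $Q_hf$ with a probability density lies in $[0,\|f\|_\infty]$. Hence $\langle\xi_1,\xi_2\rangle$ differs from $\langle q_{X_1},q_{X_2}\rangle$ by at most $2\|f\|_\infty$. By Minkowski's inequality it suffices to find the limit of $J_h=h^dE\langle q_{X_1},q_{X_2}\rangle^2$.

By (2), $\langle q_x,q_y\rangle=h^{-d}k(x/h,y/h)$, where

$$k(u,w)=\sum_{\alpha,\beta}a_1(\beta-\alpha)B_2(u-\alpha)B_2(w-\beta).$$

The function $k$ is bounded and vanishes when $|u-w|$ is large, and $\kappa(u)=\int k(u,w)^2\,dw$ is $\mathbb Z^d$-periodic. For each $u\in[0,1]^d$, a change of variables gives

$$J_h=\iint k(x/h+u,\,x/h+w)^2f(x+hu)f(x+hw)\,dx\,dw=\int\kappa(x/h+u)f(x)^2\,dx+o(1).$$

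The second equality holds uniformly in $u$. Indeed, only $w$ in a fixed bounded set contribute, and $f(\cdot+hu)f(\cdot+hw)\to f^2$ in $L^1$ uniformly for such $u,w$, because translation is continuous in $L^2$. Integrating over $u\in[0,1]^d$, we get

$$J_h\to\int_{[0,1]^d}\kappa\cdot\int f^2.$$

By (2) again,

$$\int_{[0,1]^d}\kappa=\sum_{\alpha,\beta,\alpha',\beta'}a_1(\beta-\alpha)\,a_1(\beta'-\alpha')\,a_2(\beta'-\beta)\int_{[0,1]^d}B_2(u-\alpha)B_2(u-\alpha')\,du .$$

Fix $\delta_1=\beta-\alpha$, $\delta_2=\beta'-\alpha'$ and $\delta_3=\alpha'-\alpha$. Then $\beta'-\beta=\delta_2-\delta_1+\delta_3$, and the last integral, summed over $\alpha$, equals $a_2(\delta_3)$. So the limit is $\sigma_3^2$. ∎

The second lemma does not involve splines.

**LEMMA 4.2.** *For each $n$, let $b$ be a nonrandom vector in a real separable Hilbert space, and let $\eta_1,\dots,\eta_n$ be independent, identically distributed, centered random vectors in that space. All of these may depend on $n$. Suppose that, for some $\varepsilon=\varepsilon_n\to0$ and finite $\mu,\nu$:*

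(a) *$\|\eta_1\|^2\le\varepsilon/\sqrt n$ and $|\langle\eta_1,b\rangle|\le\varepsilon$ almost surely;*

(b) *$nE\langle\eta_1,x\rangle^2\le\varepsilon\|x\|^2$ for every vector $x$;*

(c) *$\mu_n:=nE\langle\eta_1,b\rangle^2\to\mu$ and $\nu_n:=n^2E\langle\eta_1,\eta_2\rangle^2\to\nu$.*

*Then, with $\sigma^2=4\mu+2\nu$,*

$$\Big\|b+\sum_j\eta_j\Big\|^2-E\Big\|b+\sum_j\eta_j\Big\|^2\to\sigma Z\quad\textit{in distribution}.$$

*Proof.* Expand the square. By (a), the diagonal part $\sum_j\|\eta_j\|^2$ has variance at most $\varepsilon^2$. So it suffices to show that

$$T=\sum_j\Big\langle\eta_j,\,2b+\sum_{l\ne j}\eta_l\Big\rangle\to\sigma Z.$$

Put

$$\zeta=\eta_2+\dots+\eta_n,\qquad A=\langle\eta_1,2b+\zeta\rangle,\qquad\Delta=2\langle\eta_1,b+\zeta\rangle,\qquad\Gamma=nE_1(A\Delta),$$

where $E_1$ integrates over $\eta_1$ only. Then $A$ is the first summand of $T$, $E_1A=0$, and $T-\Delta$ does not involve $\eta_1$.

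Let $\varphi_n(t)=Ee^{itT}$. By symmetry, $\varphi_n'(t)=inE(Ae^{itT})$. Insert

$$e^{itT}=e^{it(T-\Delta)}(1+it\Delta+\theta),\qquad|\theta|\le t^2\Delta^2/2,$$

and integrate over $\eta_1$ first. This gives

$$\big|\varphi_n'(t)+tE\big(\Gamma e^{it(T-\Delta)}\big)\big|\le\tfrac12t^2\,nE(|A|\Delta^2),$$

and therefore

$$|\varphi_n'(t)+\sigma^2t\varphi_n(t)|\le\tfrac12t^2\,nE(|A|\Delta^2)+\sigma^2t^2E|\Delta|+|t|\,E|\Gamma-\sigma^2|.\tag{9}$$

We show below that $nE(|A|\Delta^2)$, $E|\Delta|$ and $E|\Gamma-\sigma^2|$ tend to zero. The derivative of $e^{\sigma^2t^2/2}\varphi_n(t)$ then tends to zero uniformly on bounded intervals. Since $\varphi_n(0)=1$, we get $\varphi_n(t)\to e^{-\sigma^2t^2/2}$, and Lévy's continuity theorem gives the lemma.

*The first two terms of* (9). We have $nE\langle\eta_1,b\rangle^2=\mu_n$ and $nE\langle\eta_1,\zeta\rangle^2\le\nu_n$. So $nEA^2$ and $nE\Delta^2$ are bounded, and in particular $E|\Delta|\to0$.

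Given $\eta_1$, the variable $\langle\eta_1,\zeta\rangle$ is a sum of $n-1$ independent centered terms. By (a), each is bounded by $\varepsilon/\sqrt n$. By (b), their total variance is at most $\varepsilon\|\eta_1\|^2\le\varepsilon^2/\sqrt n$. Hence

$$E\langle\eta_1,\zeta\rangle^4\le n(\varepsilon/\sqrt n)^4+3(\varepsilon^2/\sqrt n)^2=4\varepsilon^4/n.$$

Also $nE\langle\eta_1,b\rangle^4\le\varepsilon^2\mu_n$. Thus $nE\Delta^4\to0$, and

$$nE(|A|\Delta^2)\le(nEA^2)^{1/2}(nE\Delta^4)^{1/2}\to0.$$

*The last term of* (9). Define the self-adjoint operator $C$ by $\langle Cx,y\rangle=nE(\langle\eta_1,x\rangle\langle\eta_1,y\rangle)$. By (b), $0\le C\le\varepsilon I$. Hence $C^3\le\varepsilon^2C$, that is,

$$E\langle\eta_1,Cx\rangle^2\le\varepsilon^2E\langle\eta_1,x\rangle^2\quad\text{for every }x.\tag{10}$$

With indices running from $2$ to $n$,

$$\Gamma=2\langle C(2b+\zeta),b+\zeta\rangle=4\mu_n+6\sum_j\langle\eta_j,Cb\rangle+4\sum_{j<l}\langle\eta_j,C\eta_l\rangle+2\sum_j\langle\eta_j,C\eta_j\rangle .$$

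The first two sums have centered, pairwise orthogonal terms. By (10), their variances are at most $\varepsilon^2\mu_n$ and $\varepsilon^2\nu_n$ respectively. The terms of the third sum are independent, have mean $\nu_n/n$, and are bounded by $\varepsilon^2/\sqrt n$. So that sum has mean $(1-1/n)\nu_n$ and variance at most $\varepsilon^4$. Therefore $\Gamma\to4\mu+2\nu=\sigma^2$ in mean square. ∎

*Proof of Theorem 2.1.* Put

$$r_n=\frac{d(n)h^2}{\sqrt n},\qquad s_n=\frac{d(n)}{nh^{d/2}},\qquad\tau_n=nh^{d+4}.$$

In the three regimes, $(r_n^2,s_n^2)$ equals respectively

$$(1,\tau_n^{-1}),\qquad(\tau_n,1),\qquad\big(\tau_n^{4/(d+4)},\tau_n^{-d/(d+4)}\big).\tag{11}$$

In each case $(r_n,s_n)$ has a finite limit $(r,s)$. We apply Lemma 4.2 in $L^2(\mathbb R^d)$ to

$$b=\sqrt{d(n)}\,(Q_hf-f),\qquad\eta_j=\frac{\sqrt{d(n)}}{n}\,\xi_j,$$

for which $\|b+\sum_j\eta_j\|^2=d(n)\int(f_{h,n}-f)^2$.

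By (5), $\|\xi_1\|\le2h^{-d/2}$, so

$$\sqrt n\,\|\eta_1\|^2\le4s_n(nh^d)^{-1/2}\to0 .$$

Moreover,

$$\langle\eta_1,b\rangle=\frac{r_n}{\sqrt n}\big(g_h(X_1)-Eg_h(X_1)\big),$$

which is uniformly $O(n^{-1/2})$ by Lemma 3.2. This gives (a).

For $g\in L^2(\mathbb R^d)$, Jensen's inequality and (5) yield

$$E\langle\xi_1,g\rangle^2\le E\langle q_{X_1},g\rangle^2\le\iint Q_h(y,x)\,g(x)^2f(y)\,dx\,dy\le\|f\|_\infty\|g\|^2 .$$

Hence $nE\langle\eta_1,g\rangle^2\le s_nh^{d/2}\|f\|_\infty\|g\|^2$. Since $h\to0$, this gives (b).

Finally, Lemma 3.2 with bounded convergence, and Lemma 4.1, give (c):

$$\mu_n=r_n^2\operatorname{Var}g_h(X_1)\to r^2\sigma_1^2,\qquad\nu_n=s_n^2\,h^dE\langle\xi_1,\xi_2\rangle^2\to s^2\sigma_3^2 .$$

The limit law is therefore centered normal with variance $4r^2\sigma_1^2+2s^2\sigma_3^2$. By (11), this is the assertion in each of the three regimes. ∎
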